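# A short proof of the sample width bounds for multi-category classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Ratsaby bounded the error of a multi-category classifier on a metric space in terms of its width on a random sample. They gave one bound for zero empirical width error and another for the general case, with different proofs. This paper derives both from one elementary observation: a set from a small family, fixed in advance, lies between the errors of a classifier and its width errors. The rest of the proof is a binomial tail estimate and a single union bound. The argument also replaces the number of categories by its logarithm and removes the diameter of the space from the bounds.

*Keywords:* Multi-category classification; Sample width; Generalization error; Covering numbers

## 1. Introduction

A classifier with $C\ge 2$ categories assigns to each point of a set $X$ a label from $[C]=\{1,\dots,C\}$. When $X$ is a metric space, its *width* at a point measures how far one can move from that point before the label changes. Anthony and Ratsaby studied width for binary classifiers on the real line [2] and on finite metric spaces [3], and then for multi-category classifiers on general metric spaces [4]. The main results of [4], Theorems 5.1 and 5.2 there, show that a classifier which is correct with large width on most of a random sample is likely to have small error.

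The proofs in [4] attach a vector-valued function to each classifier, establish a Lipschitz property, and use it to cover the resulting function class. The first theorem then needs symmetrization and a dyadic decomposition of the range of widths. The second is reduced to a margin theorem of Guermeur [6].

This paper proves both theorems, with their stated constants, without any of these steps. We cover $X$ by $n$ small cells and record, for each cell, the label of the classifier if it is constant there, and a blank otherwise. There are only $(C+1)^n$ possible records. If a blank counts as a mistake, the record errs whenever the classifier does, yet it is correct whenever the classifier is correct with large width. So it suffices to bound the errors of the records, and this can be done by counting.

The closest earlier argument is that of Xu and Mannor [11], who also use the fact that a large-margin classifier is constant on small cells. We compare the two in Section 5. Enclosing a set in one from a finite family is the classical idea of bracketing (see [10]). The counting step is the Occam argument of Blumer et al. [5], in the form presented by McAllester [9, Section 2].

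## 2. The probabilistic model

Let $(X,d)$ be a metric space of finite diameter $\operatorname{diam}(X)$, and let $P$ be a Borel probability measure on $Z=X\times[C]$. A sample $\mathbf s=((x_j,y_j))_{j=1}^m$ consists of $m$ independent draws from $P$. The *error* of $h:X\to[C]$ is
$$\operatorname{er}_P(h)=P\{(x,y):h(x)\ne y\},$$
read as an outer probability if $h$ is not measurable. For $B\subseteq Z$, let $P_{\mathbf s}(B)$ be the fraction of indices $j$ with $(x_j,y_j)\in B$.

Our only probabilistic tool is the standard multiplicative Chernoff bound [1]. We include its proof for completeness.

**Lemma 2.1.** *For a fixed Borel set $B\subseteq Z$ and $\epsilon>0$, the probability that $P(B)>P_{\mathbf s}(B)+\sqrt{\epsilon P(B)}$ is at most $e^{-m\epsilon/2}$.*

**Proof.** We may assume $p=P(B)>0$. Put $\lambda=\sqrt{\epsilon/p}$ and $W=e^{\lambda m(p-P_{\mathbf s}(B))}$. By independence and the inequalities $1+t\le e^t$ and $e^{-\lambda}\le1-\lambda+\lambda^2/2$,
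$$\mathbb E W=e^{\lambda mp}\left(1-p+pe^{-\lambda}\right)^m\le e^{mp\lambda^2/2}=e^{m\epsilon/2}.$$
The event in question is $W>e^{m\epsilon}$, so Markov's inequality gives the result. □

## 3. Width and width error

We use the definitions of [4]. Write $S_k^h=h^{-1}(k)$ and $d(x,S)=\inf_{x'\in S}d(x,x')$, with $d(x,\emptyset)=\infty$. For $(x,y)\in Z$, let
$$f_y^h(x)=\min_{l\ne y}d(x,S_l^h)-d(x,S_y^h).$$
One of the two terms is always zero, so the difference is well defined. For $\gamma>0$, the *empirical $\gamma$-width error* of $h$ is
$$E_{\mathbf s}^\gamma(h)=P_{\mathbf s}\{(x,y):f_y^h(x)\le\gamma\}.$$

If $f_y^h(x)>\gamma$, then $d(x,S_l^h)>\gamma$ for every $l\neq y$. Hence
$$f_y^h(x)>\gamma\quad\Longrightarrow\quad h(x')=y\ \text{ whenever }d(x,x')\le\gamma. \tag{1}$$
This is the only property of $f^h$ that we need.

## 4. Covering the errors of a classifier

The *covering number* $\mathcal N(X,\alpha,d)$ is the least number of closed balls of radius $\alpha$ that cover $X$, or $\infty$ if no finite number suffices. The following result places a set from a small family between the errors and the width errors of any classifier.

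**Proposition 4.1.** *For each $n\ge1$ there is a family $\mathcal B_n$ of at most $(C+1)^n$ Borel subsets of $Z$ with the following property. For every $h:X\to[C]$ and every $\gamma>0$ with $\mathcal N(X,\gamma/4,d)\le n$, some $B\in\mathcal B_n$ satisfies*
$$\{(x,y):h(x)\ne y\}\ \subseteq\ B\ \subseteq\ \{(x,y):f_y^h(x)\le\gamma\}. \tag{2}$$

**Proof.** Let $\rho$ be the infimum of those $r$ for which $X$ is a union of $n$ non-empty closed sets, not necessarily distinct, each of diameter at most $r$. Fix such a cover $U_1,\dots,U_n$ with diameters at most $2\rho$. (If $\rho=0$, then $X$ has at most $n$ points by the pigeonhole principle, and singletons will do.) Let $\mathcal B_n$ consist of the sets
$$B_a=Z\setminus\bigcup_{i:\,a_i\ne0}\bigl(U_i\times\{a_i\}\bigr),\qquad a\in\{0,1,\dots,C\}^n.$$

Take $h$ and $\gamma$ as in the statement. Since $n$ balls of radius $\gamma/4$ cover $X$, we have $\rho\le\gamma/2$, so each $U_i$ has diameter at most $\gamma$. Put $a_i=k$ if $h$ takes the constant value $k$ on $U_i$, and $a_i=0$ if $h$ is not constant on $U_i$.

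If $(x,y)\notin B_a$, then $h(x)=y$ by the choice of $a$. This is the first inclusion. If $f_y^h(x)>\gamma$, choose $U_i$ containing $x$. By (1), $h$ equals $y$ throughout $U_i$, so $a_i=y$ and $(x,y)\notin B_a$. This is the second inclusion. □

## 5. Generalization error bounds

We state the bound that the argument gives, followed by the two theorems of [4], which it contains.

**Theorem 5.1.** *Let $\delta\in(0,1)$ and, for $n\ge 1$, put*
$$\epsilon_n=\frac2m\left(n\ln(2C+2)+\ln\frac1\delta\right).$$
*With probability at least $1-\delta$, every $h:X\to[C]$ and every $\gamma>0$ for which $n=\mathcal N(X,\gamma/4,d)$ is finite satisfy*
$$\operatorname{er}_P(h)\le 2E_{\mathbf s}^\gamma(h)+\epsilon_n\qquad\text{and}\qquad\operatorname{er}_P(h)\le E_{\mathbf s}^\gamma(h)+\sqrt{\epsilon_n}. \tag{3}$$

**Corollary 5.2** (Anthony and Ratsaby [4, Theorems 5.1 and 5.2]). *Let $\delta\in(0,1)$ and $D=\operatorname{diam}(X)$. With probability at least $1-\delta$, both of the following hold for all $h:X\to[C]$ and all $\gamma\in(0,D]$.*

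*(a) If $E_{\mathbf s}^\gamma(h)=0$, then*
$$\operatorname{er}_P(h)\le\frac2m\left(C\,\mathcal N(X,\gamma/12,d)\log_2\frac{36D}{\gamma}+\log_2\frac{4D}{\delta\gamma}\right).$$

*(b) Whatever the value of $E_{\mathbf s}^\gamma(h)$,*
$$\operatorname{er}_P(h)\le E_{\mathbf s}^\gamma(h)+\sqrt{\frac2m\left(C\,\mathcal N(X,\gamma/12,d)\ln\frac{36D}{\gamma}+\ln\frac{4D}{\delta\gamma}\right)}+\frac1m.$$

As in [4], both $h$ and $\gamma$ may be chosen after the sample is seen. Uniformity in $\gamma$ needs no separate argument here, because the families $\mathcal B_n$ do not depend on $\gamma$.

Xu and Mannor [11, Example 1 and Sections 3.1 and 4] partition $Z$ into products of a cell and a label, and they also obtain uniformity by summing over the number of pieces. They control the whole vector of empirical frequencies by the Bretagnolle–Huber–Carol inequality. They then expand the error into conditional expectations over the pieces, estimating separately the contribution of sample points of small margin. Adapted to $C$ categories, this gives a deviation of order $\sqrt{Cn/m}$ for fixed $\delta$, and so a bound like (b). The deviation is the same when $E_{\mathbf s}^\gamma(h)=0$, so it does not give (a). Kawaguchi et al. [7] refine that approach with further multinomial concentration inequalities. In the proof below, the inclusions (2) replace the expansion of the error. Only the frequency of one set matters for each classifier, and a binomial tail gives (a) and (b) together.

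Logarithmic dependence on $C$ was obtained earlier by Kontorovich and Weiss [8], for Lipschitz score functions on doubling spaces. Their proof uses a metric entropy estimate together with Rademacher or scale-sensitive bounds.

**Proof of Theorem 5.1.** Apply Lemma 2.1, with $\epsilon=\epsilon_n$, to every $n\ge1$ and every $B\in\mathcal B_n$. The failure probabilities sum to at most
$$\sum_{n\ge1}(C+1)^ne^{-m\epsilon_n/2}=\sum_{n\ge1}2^{-n}\delta=\delta.$$
So, with probability at least $1-\delta$,
$$P(B)\le P_{\mathbf s}(B)+\sqrt{\epsilon_nP(B)}\qquad\text{for all }n\ge1\text{ and all }B\in\mathcal B_n.$$
Fix a sample for which this holds. Given $h$ and $\gamma$, take $B\in\mathcal B_n$ from Proposition 4.1 and write $p=P(B)$. By (2), we have $\operatorname{er}_P(h)\le p$ and $P_{\mathbf s}(B)\le E_{\mathbf s}^\gamma(h)$. Therefore
$$\operatorname{er}_P(h)\le p\le E_{\mathbf s}^\gamma(h)+\sqrt{\epsilon_np}.$$
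Since $\sqrt{\epsilon_np}\le(\epsilon_n+p)/2$, we get $p\le 2E_{\mathbf s}^\gamma(h)+\epsilon_n$, which gives the first bound in (3). The second follows from $p\le1$. □

**Proof of Corollary 5.2.** There is nothing to prove for those $\gamma$ with $\mathcal N(X,\gamma/12,d)=\infty$. For the others, $n=\mathcal N(X,\gamma/4,d)\le\mathcal N(X,\gamma/12,d)$. As $\gamma\le D$, we also have $2C+2\le36^C\le(36D/\gamma)^C$ and $1/\delta\le4D/(\delta\gamma)$. Thus
$$\epsilon_n\le\frac2m\left(C\,\mathcal N(X,\gamma/12,d)\ln\frac{36D}{\gamma}+\ln\frac{4D}{\delta\gamma}\right).$$
The first bound in (3) now gives (a), because $\ln t\le\log_2t$ for $t\ge1$. The second gives (b). □

## 6. Conclusions

Both sample width theorems of [4] follow from counting the partial labelings of a cover of the underlying metric space. The proof needs no cover of a function class, no second sample and no general margin theorem. It also sharpens the bounds: the term $C\,\mathcal N(X,\gamma/12,d)\ln(36D/\gamma)$ becomes $\mathcal N(X,\gamma/4,d)\ln(2C+2)$, and the bound for zero width error extends to all samples with the additional term $2E_{\mathbf s}^\gamma(h)$.
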